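# CHARACTERIZATION OF EQUILIBRIUM RESOLVENTS BY A SUM RULE WITHOUT CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

Many algorithms for monotone equilibrium problems use the bifunction only through its resolvent. In this paper, we determine which firmly nonexpansive mappings of a real Hilbert space are resolvents of bifunctions satisfying the four standard conditions. They are exactly the resolvents of those maximal monotone operators $M$ whose extended sum with $\partial g$ is maximal for every proper lower semicontinuous convex function $g$ that is finite somewhere on $\overline{\mathrm{dom}}\,M$. This property can be tested on segments. The test leads to a larger class, the operators with a form domain, which contains all convex subdifferentials and whose linear members are the sectorial ones. For two operators whose form domains meet, we prove that the extended sum is maximal, and that a composite resolvent algorithm and the Trotter product converge strongly to its semigroup as the step tends to zero.

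Keywords: equilibrium, resolvent, maximal monotone operator, extended sum, split method, product formula.
MSC2020: 47H05, 47H09, 47H20, 47J25, 65K15.

## 1. Introduction

Equilibrium problems provide a common language for minimization problems, saddle point problems and variational inequalities. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem for $\phi:C\times C\to\mathbb R$ asks for $x\in C$ with
$$\phi(x,y)\ge0,\quad\forall y\in C.\tag{1}$$
Under the conditions (ep1)-(ep4) recalled in Section 2, the resolvent
$$J^\phi_\lambda(u)=\Big\{x\in C:\ \phi(x,y)+\tfrac1\lambda\langle y-x,x-u\rangle\ge0,\ \forall y\in C\Big\}\tag{2}$$
is single-valued and firmly nonexpansive on $H$, see [4, 10]. Equivalently, the operator
$$M_\phi x=\{v\in H:\ \phi(x,y)\ge\langle v,y-x\rangle,\ \forall y\in C\},\quad x\in C,\tag{3}$$
with empty values outside $C$, is maximal monotone, and $J_\lambda^\phi=(I+\lambda M_\phi)^{-1}$. We call the operators obtained in this way *equilibrium operators*.

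The split equilibrium problem couples two problems of type (1) through a bounded linear operator $A$. Building on the CQ method [9], Zheng and Liou [21] proved strong convergence of a composite algorithm for solvable split equilibrium problems and variational inequalities. For two bifunctions $\psi$ and $\varphi$, it reads
$$x_{n+1}=J^\psi_{\lambda_1}\big[\gamma_n\hat u+(1-\gamma_n)(x_n-\beta A^*(Ax_n-J^\varphi_{\lambda_2}Ax_n))\big].\tag{4}$$
The bifunctions enter (4), and many related methods, only through their resolvents. This raises a basic question. Which firmly nonexpansive mappings are such resolvents, and what property distinguishes them from the others?

Partial answers are known. The passage between bifunctions and operators was studied in [1, 14]. Every maximal monotone operator has a representation if nonclosed domains or infinite values are admitted [3, 12, 14, 17], but these representations need not satisfy (ep1)-(ep4). Briceño-Arias [6] showed that $B+N_C$ is an equilibrium operator if $B$ is maximal monotone and $C\subset\operatorname{int}\operatorname{dom}B$. We know of no earlier necessary and sufficient condition.

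Our answer involves the problem of adding monotone operators without a constraint qualification. Using the enlargements $M^\varepsilon$ of [7], Revalski and Théra [19] introduced the extended sum
$$(M\oplus N)x=\bigcap_{\varepsilon>0}\overline{M^\varepsilon x+N^\varepsilon x}.\tag{5}$$
For maximal monotone $M$ and $N$, it is monotone [13]. It is maximal if the closure of $M+N$ is maximal, or if $M$ and $N$ are subdifferentials of convex functions whose domains meet [19]. Similarly, Trotter's product formula is known without qualification for closed sectorial forms (Kato [15], with an addendum due to Simon) and for subdifferentials (Kato and Masuda [16]). Matolcsi [18] characterized the linear operators associated with closed sectorial forms by a product formula.

We prove the following results in arbitrary real Hilbert spaces.

- A maximal monotone operator $M$ is an equilibrium operator if and only if $M\oplus\partial g$ is maximal for every proper lower semicontinuous convex $g$ that is finite somewhere on $\overline{\mathrm{dom}}\,M$. We also give an equivalent one-dimensional criterion and a formula for a representing bifunction (Theorem 3.1 and Corollary 3.3).
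- Closedness of the range of a firmly nonexpansive mapping is neither necessary nor sufficient for it to be of the form (2). It is sufficient if the range is a ball or a polytope (Corollary 3.1 and Examples 3.1 and 3.2).
- The criterion extends to nonclosed convex sets, which we call form domains. If two operators have intersecting form domains, their extended sum is maximal and the product formulas hold (Theorems 3.2 and 3.3). This contains the two-factor Trotter formulas of [15, 16] and covers operators that are neither linear nor subdifferentials.
- A linear maximal monotone operator has a form domain if and only if it is sectorial (Corollary 3.4).

## 2. Preliminaries

Throughout this section, $H$ is a real Hilbert space and $M$ is a maximal monotone operator on $H$.

**Notations:** We write $J^M_\lambda=(I+\lambda M)^{-1}$. The set $\overline{\mathrm{dom}}\,M$ is convex, and $e^{-tM}$ denotes the semigroup generated on it by $-M$, see [5]. The normal cone of $K$ is $N_K$, and $\Gamma_0(H)$ is the class of proper lower semicontinuous convex functions. Segments are closed and may reduce to a point. Put
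$$e_M(x,v)=\sup\{\langle x-z,u-v\rangle:\ u\in Mz\},\qquad M^\varepsilon x=\{v:\ e_M(x,v)\le\varepsilon\}.\tag{6}$$
By maximality, $e_M\ge0$, and $e_M(x,v)=0$ exactly when $v\in Mx$. The sets $M^\varepsilon x$ are closed and convex. Let
$$E(M)=\{x:\ M^\varepsilon x\ne\emptyset\text{ for all }\varepsilon>0\}.$$
For $x\in E(M)$ and $d,y\in H$, let $s^\varepsilon_M(x;d)=\sup\{\langle v,d\rangle:v\in M^\varepsilon x\}$ and
$$\sigma_M(x;d)=\lim_{\varepsilon\downarrow0}s_M^\varepsilon(x;d),\qquad \Phi_M(x,y)=\sup_{v\in H}\{\langle v,y-x\rangle-e_M(x,v)\}.\tag{7}$$
The *slope* $\sigma_M(x;d)\in[-\infty,\infty]$ is positively homogeneous in $d$.

**Definition 2.1.** A nonempty convex set $D\subset E(M)$ is a *form domain* of $M$ if the following hold for all $x\in D$, $d\in H$ and $\alpha\in\mathbb R$, where $x_t=x+td$.

(fd1): If $\sigma_M(x;d)<\alpha$, then $x_t\in D$ and $\sigma_M(x_t;d)<\alpha$ for all small $t>0$.

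(fd2): If $x_t\in D$ and $\sigma_M(x_t;d)\le\alpha$ for $0\le t<1$, then $x_1\in D$.

**Conditions:** For a nonempty convex set $D$ and $\phi:D\times D\to\mathbb R$, consider the following conditions, required for all $x,y,p\in D$.

(ep1): $\phi(x,x)=0$;

(ep2): $\phi(x,y)+\phi(y,x)\le0$;

(ep3): $\limsup_{t\downarrow0}\phi(x+t(p-x),y)\le\phi(x,y)$;

(ep4): $\phi(x,\cdot)$ is convex and lower semicontinuous.

As in [10], (ep3) is understood with the upper limit. Its special case $p=y$ is denoted by (ep3′). We call $\phi$ *closed* if it satisfies (ep1), (ep2) and (ep3′), and each $\phi(x,\cdot)$, extended by $+\infty$ outside $D$, belongs to $\Gamma_0(H)$. The operator $M_\phi$ is then defined by (3) with $D$ in place of $C$.

A bifunction satisfying (ep1)-(ep4) on a closed convex set is closed. So is $g(y)-g(x)$ on $\operatorname{dom}g$ for $g\in\Gamma_0(H)$, and its operator is $\partial g$.

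**Tools:** (i) The Fitzpatrick function $e_M(x,v)+\langle x,v\rangle$ is convex [12]. Hence, for $0<\theta<1$,
$$e_M\big((1-\theta)(x,v)+\theta(y,w)\big)\le(1-\theta)e_M(x,v)+\theta e_M(y,w)+\theta(1-\theta)\langle x-y,v-w\rangle.\tag{8}$$
This is the transportation formula of [8]. For $\theta=1/2$, it gives
$$\langle v-w,y-x\rangle\le2e_M(x,v)+2e_M(y,w).\tag{9}$$

(ii) We have $\operatorname{dom}M\subset E(M)\subset\overline{\mathrm{dom}}\,M$. Indeed, if $e_M(x,v)<\infty$, the choice $z=J^M_\lambda x$, $u=(x-z)/\lambda$ in (6) shows that $J_\lambda^Mx\to x$ as $\lambda\downarrow0$.

(iii) If $x$ and $x+td$ belong to $E(M)$ and $t>0$, then (9) gives $\sigma_M(x;d)<\infty$, $\sigma_M(x+td;-d)<\infty$ and
$$\sigma_M(x;d)\le-\sigma_M(x+td;-d)\le\sigma_M(x+td;d).\tag{10}$$
Thus, along a segment in $E(M)$, the slope is nondecreasing, and it is finite at inner points.

(iv) For $x\in E(M)$, the definitions give $\Phi_M(x,\cdot)\in\Gamma_0(H)$, $\Phi_M(x,x)=0$ and
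$$\sigma_M(x;y-x)\le\Phi_M(x,y)\quad(y\in H),\qquad\Phi_M(x,z)\le\langle u,z-x\rangle\quad(u\in Mz).\tag{11}$$

(v) Let $h\in\Gamma_0(H)$ and $h(x)=0$. The sets $\partial_\varepsilon h(x)$, $\varepsilon>0$, are nonempty, and their support functions decrease to the directional derivative $h'(x;\cdot)$ as $\varepsilon\downarrow0$ [20, Section 2.4]. If $h(z)\le\langle u,z-x\rangle$ whenever $u\in Mz$, then $\partial_\varepsilon h(x)\subset M^\varepsilon x$. In that case,
$$x\in E(M)\quad\text{and}\quad h'(x;d)\le\sigma_M(x;d),\ \forall d\in H.\tag{12}$$

(vi) (Brezis-Pazy, see [5, Theorem 4.3].) Let $T_\rho:H\to H$, $\rho>0$, be nonexpansive. Suppose that
$$\big(I+\tfrac\lambda\rho(I-T_\rho)\big)^{-1}u\to J^M_\lambda u\quad(\rho\downarrow0)\tag{13}$$
for all $u\in H$ and $\lambda>0$. Then $T^n_{t/n}x\to e^{-tM}x$ for every $x\in\overline{\mathrm{dom}}\,M$, uniformly for $t$ in bounded intervals.

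We close this section with two lemmas. The maximality argument in the first one is that of Blum and Oettli [4].

**Lemma 2.1.** *If $\phi$ is a closed bifunction on $D$, then $M_\phi$ is maximal monotone and $D$ is a form domain of $M_\phi$.*

*Proof.* Monotonicity follows from (ep2). Fix $u\in H$. For $y\in D$, the set
$$K_y=\{x:\ \phi(y,x)+\langle x-u,x-y\rangle\le0\}\subset D$$
is closed, convex and bounded. For a convex combination $x=\sum_i\lambda_iy_i$ of points of $D$,
$$\sum_i\lambda_i\big[\phi(y_i,x)+\langle x-u,x-y_i\rangle\big]\le\sum_{i,j}\lambda_i\lambda_j\phi(y_i,y_j)\le0,$$
so $x\in\bigcup_iK_{y_i}$. By Fan's lemma [11] in the weak topology, all the sets $K_y$ have a common point $x$. For $y\in D$ and $y_t=x+t(y-x)$, we get
$$0\le t\phi(y_t,y)+(1-t)\phi(y_t,x)\le t\phi(y_t,y)+t(1-t)\langle x-u,y-x\rangle.$$
Now (ep3′) yields $u-x\in M_\phi x$. Thus $M=M_\phi$ is maximal.

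Write $\phi'(x;d)$ for the directional derivative of $\phi(x,\cdot)$ at $x$. By (ep2) and (12), $D\subset E(M)$ and $\phi'\le\sigma_M$. Let $x_t=x+td$. If $\sigma_M(x;d)<\alpha$, then $\phi(x,x_r)<\alpha r$ for some $r>0$, and so $x_r\in D$. For $0<t<s<r$, (10) gives
$$\sigma_M(x_t;d)\le-\sigma_M(x_s;-d)\le-\phi'(x_s;-d)\le\phi'(x_s;d)\le\frac{\phi(x_s,x_r)}{r-s}.$$
By (ep3′), the last term is less than $\alpha$ for small $s$. This proves (fd1). Under the hypothesis of (fd2),
$$\phi(x,x_t)\le-\phi(x_t,x)\le-t\phi'(x_t;-d)\le t\phi'(x_t;d)\le t\alpha,\quad0<t<1.$$
Lower semicontinuity gives $\phi(x,x_1)<\infty$, that is, $x_1\in D$. □

The next lemma uses the classical decomposition of a convex set into parts [2], together with the axiom of choice.

**Lemma 2.2.** *Every nonempty convex set $C$ carries a function $c:C\to[3,\infty)$ with the following property. Let $x,p\in C$ and $x_t=x+t(p-x)$. If $x_t\in C$ for some $t<0$, then $\lim_{t\downarrow0}c(x_t)=c(x)$. Otherwise, $\lim_{t\downarrow0}c(x_t)=\infty$.*

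*Proof.* Write $x\preceq y$ if $y\in\theta x+(1-\theta)C$ for some $\theta\in(0,1)$. This relation is reflexive and transitive. Call $x$ and $y$ equivalent if $x\preceq y\preceq x$. All inner points of a segment in $C$ are equivalent. Choose a base point $o$ in each class, and let
$$\mu_o(x)=\inf\{r\in(0,1]:\ x\in(1-r)o+rC\}.$$
This gauge is convex on $C$, and it is less than $1$ on the class of $o$. On that class, put $c=3/(1-\mu_o)$.

Let $o$ be the base point of the class of the points $x_t$, $0<t<1$. In the first case, $x$ belongs to this class too. The function $t\mapsto\mu_o(x_t)$ is finite and convex near $0$, hence continuous at $0$.

In the second case, suppose that $\mu_o(x_t)<r<1$ for arbitrarily small $t>0$. Since $p\preceq x_{1/2}\preceq o$, we have $o\in\theta p+(1-\theta)C$ for some $\theta\in(0,1)$. With $\kappa=(1-r)\theta$, it follows that $x_t\in\kappa p+(1-\kappa)C$ for these $t$. This says that $x_{(t-\kappa)/(1-\kappa)}\in C$, a contradiction when $t<\kappa$. Hence $\mu_o(x_t)\to1$. □

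## 3. Main results

We begin with the description of equilibrium resolvents.

**Theorem 3.1.** *Let $T:H\to H$ be firmly nonexpansive, let $M=T^{-1}-I$ be the associated maximal monotone operator, and let $C=\overline{T(H)}=\overline{\mathrm{dom}}\,M$. The following are equivalent.*

*(a) $T=J_1^\phi$ for a bifunction $\phi$ satisfying (ep1)-(ep4) on some nonempty closed convex set.*

*(b) $C$ is a form domain of $M$.*

*(c) $E(M)=C$, and for all $x,y\in C$,*
$$\limsup_{t\downarrow0}\sigma_M(x+t(y-x);y-x)\le\sigma_M(x;y-x).\tag{14}$$

*The set in (a) is necessarily $C$. Replacing (ep3) by (ep3′) in (a) gives the same class of mappings.*

*Proof.* Assume (a) on a set $D$, with (ep3′) only. Then $M=M_\phi$, and $D$ is a form domain by Lemma 2.1. Since $\operatorname{dom}M\subset D\subset E(M)\subset C$ and $D$ is closed, we have $D=C$. This gives (b). Statement (c) follows from (b) by (fd1).

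Assume (c). With the function $c$ of Lemma 2.2, define
$$\phi(x,y)=\sup_{v\in H}\{\langle v,y-x\rangle-c(x)e_M(x,v)\},\quad x,y\in C.\tag{15}$$
Since $C=E(M)$, we have $\phi>-\infty$ and (ep1). Inequality (9) gives (ep2), and hence $\phi$ is real-valued. Condition (ep4) is clear. Moreover, $M\subset M_\phi$ and $M_\phi$ is monotone, so $M=M_\phi$. It remains to prove (ep3).

Fix $x,p\in C$ and $t_n\downarrow0$, and set $x_n=x+t_n(p-x)$. For any vectors $v_n$, write $e_n=e_M(x_n,v_n)$ and $\ell_n(z)=\langle v_n,z-x_n\rangle$. By (9),
$$\ell_n(z)\le\langle w,z-x_n\rangle+2e_n+2\varepsilon,\quad z\in C,\ w\in M^\varepsilon z.\tag{16}$$
Thus, if $\{e_n\}$ is bounded, $\{\ell_n(z)\}$ is bounded above for each $z\in C$. We claim that $e_n\to0$ implies
$$\limsup_{n\to\infty}\ell_n(z)\le\sigma_M(x+s(z-x);z-x),\quad z\in C,\ 0<s<1.\tag{17}$$
Indeed, $(1-t_n)\ell_n(x)+t_n\ell_n(p)=0$, so $\liminf_n\ell_n(x)\ge0$. For $z_s=x+s(z-x)$, (16) gives $\limsup_n\ell_n(z_s)\le s\,\sigma_M(z_s;z-x)$. Since $s\ell_n(z)=\ell_n(z_s)-(1-s)\ell_n(x)$, we obtain (17). Note that (14) has not been used so far.

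Now let $y\in C$, and let $\alpha\in\mathbb R$ satisfy $\phi(x_n,y)>\alpha$ for all $n$. We must show that $\phi(x,y)\ge\alpha$. Choose $v_n$ with
$$\ell_n(y)-c(x_n)e_n>\alpha.$$
By (16) with $z=y$, the sequence $(c(x_n)-2)e_n$ is bounded. Hence $\{e_n\}$ and $\{\ell_n(y)\}$ are bounded.

*Case 1: $x+t(p-x)\notin C$ for all $t<0$.* Then $c(x_n)\to\infty$, so $e_n\to0$. Letting $s\downarrow0$ in (17) and using (14) and (15), we get
$$\alpha\le\limsup_{n\to\infty}\ell_n(y)\le\sigma_M(x;y-x)\le\phi(x,y).$$

*Case 2: $q=x-\tau(p-x)\in C$ for some $\tau>0$.* Then $c(x_n)\to c(x)$. As $\ell_n(p)$ and $\ell_n(q)$ are bounded above, $\langle v_n,p-x\rangle$ is bounded. Take $w$ with $e_M(q,w)\le1$, and put
$$\theta_n=\frac{t_n}{t_n+\tau},\qquad v_n'=(1-\theta_n)v_n+\theta_nw.$$
We have $x=(1-\theta_n)x_n+\theta_nq$ and $x_n-q=(t_n+\tau)(p-x)$. Therefore (8) gives $e_M(x,v_n')\le e_n+o(1)$. Also, $\langle v'_n,y-x\rangle=\ell_n(y)+o(1)$. Consequently,
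$$\phi(x,y)\ge\ell_n(y)-c(x_n)e_n-o(1)\ge\alpha-o(1).$$
This proves (ep3), and hence (a). □

On some sets, condition (14) is automatic.

**Corollary 3.1.** *In Theorem 3.1, suppose that $C$ is a polytope, or that the midpoint of any two distinct points of $C$ lies in $\operatorname{int}C$. Then (a) holds if and only if $E(M)=C$. In particular, (a) holds if the range of $T$ is such a closed set.*

*Proof.* Assume $E(M)=C$. Let $x\ne y$ in $C$, let $d=y-x$, and let $\alpha$ be a real number below the left side of (14). Choose $t_n\downarrow0$, $x_n=x+t_nd$ and $v_n\in M^{1/n}x_n$ with $\langle v_n,d\rangle>\alpha$. Define $\ell_n$ as above. We show that $\sigma_M(x;d)\ge\alpha$.

Suppose that $m=(x+y)/2\in\operatorname{int}C$. Since $\ell_n(m)$ is bounded below, $\langle v_n,z-m\rangle$ is bounded above for each $z\in C$. By the uniform boundedness principle, $\{v_n\}$ has a weak cluster point $v$. By (6), $v\in Mx$, and so $\sigma_M(x;d)\ge\langle v,d\rangle\ge\alpha$.

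Suppose that $C$ is a polytope. The function $\chi=\limsup_n\ell_n$ is convex on $C$, and $\chi(x+sd)\ge s\alpha$ for $0<s\le1$. Let $k$ be the lower semicontinuous hull of $z\mapsto\inf_{u\in Mz}\langle u,z-x\rangle$. We claim that $k\ge\chi$ on $C$.

Let $z_j\to z$, $u_j\in Mz_j$ and $h_j=\langle u_j,\cdot-z_j\rangle$. By (6), the $h_j$ are bounded above at the vertices, hence uniformly on $C$. Since $C$ is a polytope, $z_j\in(1-\theta_j)z+\theta_jC$ for some $\theta_j\to0$ with $\theta_j\ge0$. As $h_j(z_j)=0$, we get $\liminf_jh_j(z)\ge0$. For $m=(x+z)/2$ and $w\in M^\varepsilon m$, it follows that
$$\liminf_j\langle u_j,z_j-x\rangle=\liminf_j\,[h_j(z)-2h_j(m)]\ge\langle w,z-x\rangle-2\varepsilon.$$
Thus $k(z)\ge\sigma_M(m;z-x)\ge\chi(z)$ by (17).

The function $k$ is bounded below, and its domain lies in a compact finite-dimensional set. By Carathéodory's theorem, its convex hull is lower semicontinuous. This hull is therefore $k^{**}$, which equals $\Phi_M(x,\cdot)$ by (6) and (7). So $\Phi_M(x,x+sd)\ge s\alpha$, and (11) and (12) give $\sigma_M(x;d)\ge\alpha$. □

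**Example 3.1.** Let $m:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing with $m(0+)=\infty$, and let $M=-m$ in $H=\mathbb R$. Then $\inf_ve_M(0,v)=\limsup_{z\downarrow0}zm(z)$. By Corollary 3.1, $M$ is an equilibrium operator exactly when $zm(z)\to0$. So $-1/\sqrt z$ is one, although its domain is not closed, while $-1/z$ is not.

**Example 3.2.** A closed domain does not suffice, so (14) cannot be omitted. Let $C=\{(\xi,r)\in\mathbb R^2\times\mathbb R:\|\xi\|\le r\}$ and
$$p_\omega=(\cos\omega,\sin\omega,1),\quad n_\omega=(\cos\omega,\sin\omega,-1),\quad b=(0,0,1),\quad\delta_\omega=1-\cos\omega.$$
On the boundary of $C$, define
$$f(tp_0)=n_0/t\quad(t>0),\qquad f(rp_\omega)=-b+r\delta_\omega^{-2}n_\omega\quad(r\ge0,\ 0<\omega<2\pi).$$
The two pieces are selections of $N_C$ and $-b+N_C$, and
$$\langle f(rp_\omega)-f(tp_0),rp_\omega-tp_0\rangle=t-r+r\Big(\frac t{\delta_\omega}+\frac{\delta_\omega}t\Big)\ge0.$$
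So $f+N_C$ is monotone. Let $M$ be a maximal monotone extension. No $x\notin C$ lies in $\operatorname{dom}M$, as one sees by testing against $f(P_Cx)+s(x-P_Cx)$ with $s\to\infty$. The domain contains the boundary of $C$. Being the domain of a maximal monotone operator, it also contains the interior of its convex hull [5]. Thus $\operatorname{dom}M=C$.

Suppose that $M=M_\phi$ with (ep1)-(ep4). Then $\phi(tp_0,p_0)\ge0$, and (ep3) gives $\phi(0,p_0)\ge0$. On the other hand, $\phi(0,p_\omega)\le\langle f(p_\omega),p_\omega\rangle=-1$ for $0<\omega<2\pi$. This contradicts (ep4).

We now turn to the split setting. Let $M_1$ and $M_2$ be maximal monotone operators on real Hilbert spaces $H_1$ and $H_2$, with form domains $D_1$ and $D_2$. Let $A:H_1\to H_2$ be bounded and linear. Write $D=D_1\cap A^{-1}(D_2)$ and
$$Sx=\bigcap_{\varepsilon>0}\overline{M_1^\varepsilon x+A^*M_2^\varepsilon(Ax)}.\tag{18}$$
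By (9), $S$ is monotone. For $A=I$, it is $M_1\oplus M_2$. We abbreviate $\Phi_i=\Phi_{M_i}$, $\sigma_1=\sigma_{M_1}$ and $\sigma_2(y;d)=\sigma_{M_2}(Ay;Ad)$.

**Algorithm 3.1.** *Fix a step $\rho>0$ and $\beta>0$ with $\beta\|A\|^2\le1$. Starting from $x_0\in H_1$, put $x_{k+1}=T_\rho x_k$, where*
$$T_\rho x=J^{M_1}_\rho\big(x-\beta A^*(Ax-J^{M_2}_{\beta\rho}Ax)\big).\tag{19}$$

For equilibrium operators, this is (4) without the anchor. Its analysis rests on a lemma of Minty type, in which the point $x$ is not assumed to lie in $D$.

**Lemma 3.1.** *Let $D\neq\emptyset$, and let $x,w\in H_1$ satisfy*
$$\Phi_1(y,x)+\Phi_2(Ay,Ax)\le\langle w,x-y\rangle,\quad\forall y\in D.\tag{20}$$
*Then $x\in D$ and $w\in Sx$.*

*Proof.* By (11) and (20), for every $y\in D$, both slopes $\sigma_i(y;x-y)$ are less than $+\infty$ and
$$\sigma_1(y;x-y)+\sigma_2(y;x-y)\le\langle w,x-y\rangle.\tag{21}$$
Fix $y\in D$. Put $d=x-y$, $y_t=y+td$ and $\tau=\sup\{t\in[0,1]:y_t\in D\}$. By (fd1), $\tau>0$. On $(0,\tau)$, the two functions $\sigma_i(y_t;d)$ are finite and nondecreasing, and their sum is at most $\langle w,d\rangle$. Hence each is bounded above, and (fd2) gives $y_\tau\in D$. If $\tau<1$, both slopes $\sigma_i(y_\tau;d)$ are less than $+\infty$, and (fd1) contradicts the definition of $\tau$. So $x\in D$.

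Suppose that $w\notin Sx$. By separation, there are $\varepsilon>0$ and $d\in H_1$ with
$$s^\varepsilon_{M_1}(x;d)+s^\varepsilon_{M_2}(Ax;Ad)<\langle w,d\rangle.$$
Choose real numbers $\alpha_i>\sigma_i(x;d)$ with $\alpha_1+\alpha_2<\langle w,d\rangle$. By (fd1), for small $t>0$, the point $y=x+td$ lies in $D$ and $\sigma_i(y;d)<\alpha_i$. By (10), $\sigma_i(y;x-y)>-t\alpha_i$. This contradicts (21). □

**Theorem 3.2.** *If $D\ne\emptyset$, then $S$ is maximal monotone, $\operatorname{dom}S\subset D$, and $D$ is a form domain of $S$. For every $x_0\in\overline D$, the $n$-th iterate of Algorithm 3.1 with $\rho=t/n$ converges strongly to $e^{-tS}x_0$ as $n\to\infty$, uniformly for $t$ in bounded intervals.*

*Proof.* The mapping $T_\rho$ is nonexpansive, because $I-J^{M_2}_{\beta\rho}$ is firmly nonexpansive and $\beta\|A\|^2\le1$. Fix $u\in H_1$ and $\lambda>0$. Let $x=x_\rho$ be the unique solution of $x+\frac\lambda\rho(x-T_\rho x)=u$, and set
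$$p=T_\rho x,\qquad z=J^{M_2}_{\beta\rho}Ax,\qquad b=\frac{Ax-z}{\beta\rho},\qquad w=\frac{x-p}\rho=\frac{u-x}\lambda.$$
Then $b\in M_2z$ and $w-A^*b\in M_1p$. For $y\in D$, (11) gives
$$\begin{aligned}\Phi_1(y,p)+\Phi_2(Ay,z)&\le\langle w-A^*b,p-y\rangle+\langle b,z-Ay\rangle\\&=\langle w,x-y\rangle-\rho\big(\|w\|^2+\beta\|b\|^2-\langle b,Aw\rangle\big).\end{aligned}$$
Since $2\langle b,Aw\rangle\le\|w\|^2+\beta\|b\|^2$, we obtain
$$\Phi_1(y,p)+\Phi_2(Ay,z)+\frac{\|x-p\|^2+\beta^{-1}\|Ax-z\|^2}{2\rho}\le\frac1\lambda\langle u-x,x-y\rangle.\tag{22}$$
The functions $\Phi_1(y,\cdot)$ and $\Phi_2(Ay,\cdot)$ have continuous affine minorants. Hence, as $\rho\downarrow0$, $x_\rho$ stays bounded, $x-p\to0$ and $Ax-z\to0$.

Let $\rho_j\downarrow0$ and $x_{\rho_j}\rightharpoonup\bar x$. By weak lower semicontinuity, for every $y\in D$,
$$\Phi_1(y,\bar x)+\Phi_2(Ay,A\bar x)+\frac1\lambda\limsup_{j\to\infty}\|x_{\rho_j}-\bar x\|^2\le\frac1\lambda\langle u-\bar x,\bar x-y\rangle.\tag{23}$$
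Lemma 3.1 yields $\bar x\in D$ and $u\in\bar x+\lambda S\bar x$. As $u$ is arbitrary, $S$ is maximal monotone, $\bar x=J^S_\lambda u$ and $\operatorname{dom}S\subset D$. Taking $y=\bar x$ in (23) shows that the convergence is strong. Thus (13) holds for $S$.

Next, (9) and (18) give $M_1^\varepsilon x+A^*M_2^\varepsilon(Ax)\subset S^{4\varepsilon}x$. Hence $D\subset E(S)$ and $\sigma_S\ge\sigma_1+\sigma_2$ on $D$, where the sum is $+\infty$ if either term is. In particular, $\overline{\mathrm{dom}}\,S=\overline D$, and Tool (vi) gives the asserted convergence.

Finally, let $x\in D$ and $x_t=x+td$. If $\sigma_S(x;d)<\alpha$, choose real $\alpha_i>\sigma_i(x;d)$ with $\alpha_1+\alpha_2<\alpha$. For small $s>0$ we have $x_s\in D$ and $\sigma_i(x_s;d)<\alpha_i$. For $0<t<s$, (10) then gives
$$\sigma_S(x_t;d)\le-\sigma_S(x_s;-d)\le-\sigma_1(x_s;-d)-\sigma_2(x_s;-d)<\alpha.$$
This is (fd1) for $S$. Under the hypothesis of (fd2) for $S$, both nondecreasing functions $\sigma_i(x_t;d)$ are bounded above on $(0,1)$, and so $x_1\in D$. □

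**Corollary 3.2.** *Let $\psi$ and $\varphi$ be closed bifunctions on $D_1$ and $D_2$, let $M_1=M_\psi$ and $M_2=M_\varphi$, and suppose $D\neq\emptyset$. Then $S=M_\vartheta$, where $\vartheta(x,y)=\psi(x,y)+\varphi(Ax,Ay)$ on $D\times D$.*

*Proof.* The bifunction $\vartheta$ is closed, so $M_\vartheta$ is maximal. If $w\in M_\vartheta x$, then (12) gives
$$\langle w,d\rangle\le\vartheta'(x;d)\le s^\varepsilon_{M_1}(x;d)+s^\varepsilon_{M_2}(Ax;Ad)$$
for all $d$ and $\varepsilon>0$. Thus $M_\vartheta\subset S$, and equality follows. □

In particular, the unanchored form of (4), with $\lambda_1=\rho$ and $\lambda_2=\beta\rho$, approximates the flow of $M_\vartheta$ as soon as $D\ne\emptyset$. The split equilibrium problem need not have a solution. The same limit is obtained from the semigroups themselves.

**Theorem 3.3.** *Let $M_1$ and $M_2$ be maximal monotone operators on $H$ with form domains $D_1$ and $D_2$ such that $D=D_1\cap D_2\neq\emptyset$. Let $P_i$ be the projection onto $C_i=\overline{\mathrm{dom}}\,M_i$. Then, for every $x_0\in\overline D$,*
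$$\big(e^{-\frac tnM_2}P_2\,e^{-\frac tnM_1}P_1\big)^nx_0\to e^{-t(M_1\oplus M_2)}x_0$$
*strongly, uniformly for $t$ in bounded intervals.*

*Proof.* For a trajectory $\xi$ of $e^{-tM}$, for $s\le s'$ and for $e_M(y,v)<\infty$, we have
$$\|\xi(s')-y\|^2-\|\xi(s)-y\|^2\le-2\int_s^{s'}\big[\langle v,\xi(r)-y\rangle-e_M(y,v)\big]dr.\tag{24}$$
This follows from (6) by differentiation if $\xi(0)\in\operatorname{dom}M$, and by density in general.

Let $U_i(r)=e^{-rM_i}P_i$ and $T_\rho=U_2(\rho)U_1(\rho)$, and define $x=x_\rho$ as in the proof of Theorem 3.2. Put $z=U_1(\rho)x$, $\xi_1(r)=U_1(r)x$ and $\xi_2(r)=U_2(r)z$. Let $m_i$ be the mean of $\xi_i$ over $[0,\rho]$. For $y\in D$, (24) and the firm nonexpansiveness of $P_i$ give
$$\begin{aligned}&\Phi_1(y,m_1)+\Phi_2(y,m_2)+\frac{\|x-P_1x\|^2+\|z-P_2z\|^2}{2\rho}\\&\qquad\le\frac{\|x-y\|^2-\|T_\rho x-y\|^2}{2\rho}\le\frac1\lambda\langle u-x,x-y\rangle.\end{aligned}\tag{25}$$
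By nonexpansiveness, $\|\xi_i(r)\|\le\|x\|+O(1)$ for $r\le\rho\le1$. So (25) shows that $x_\rho$ is bounded, $x-P_1x\to0$ and $z-P_2z\to0$. Also, $x-T_\rho x=O(\rho)$.

Along a sequence $\rho_j\downarrow0$, let $x,z,m_1,m_2$ converge weakly to $\bar x,\bar z,\bar m_1,\bar m_2$. Then $\bar x,\bar z\in C_1\cap C_2$ and $\bar m_i\in C_i$. We claim that these four points coincide.

Fix $y_0\in D$, and follow the path from $x$ through $\xi_1$ and $\xi_2$ to $T_\rho x$. The projections do not increase $\|\cdot-y_0\|^2$. By (24), this quantity increases by at most $O(\rho)$ on any part of the path. Its initial and final values differ by $O(\rho)$, so it is constant up to $O(\rho)$ on the whole path. Subtracting it from (24) for a fixed $y\in\operatorname{dom}M_i$, we get
$$\langle\xi_i(s')-\xi_i(s),y-y_0\rangle\ge-O(\rho),\quad0\le s\le s'\le\rho.$$
Now take means and pass to the limit. The vectors $\bar m_1-\bar x$ and $\bar z-\bar m_1$ have nonnegative inner product with every element of $C_1-y_0$. The same holds for $\bar m_2-\bar z$ and $\bar x-\bar m_2$ with $C_2-y_0$.

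It follows that $\bar z-\bar x$ is orthogonal to $(C_1\cap C_2)-y_0$, which forces $\bar z=\bar x$. Then $\bar m_i-\bar x$ is orthogonal to $C_i-y_0$, which forces $\bar m_i=\bar x$.

Thus (25) implies (23) with $A=I$. As before, $x_\rho\to J^{M_1\oplus M_2}_\lambda u$, and Tool (vi) completes the proof. □

Next, we show that form domains are exactly what the sum rule requires.

**Theorem 3.4.** *Let $M$ be maximal monotone on $H$ and let $D$ be a nonempty convex set. The following are equivalent.*

*(a) $D$ is a form domain of $M$.*

*(b) For every $g\in\Gamma_0(H)$ with $D\cap\operatorname{dom}g\ne\emptyset$, the operator $M\oplus\partial g$ is maximal monotone and its domain lies in $D$.*

*(c) For every segment $K$ meeting $D$, the operator $M\oplus N_K$ is maximal monotone and its domain lies in $D$.*

*Proof.* By Lemma 2.1 and Theorem 3.2, (a) implies (b). Clearly, (b) implies (c).

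Assume (c). By Tool (ii), the domain of $M\oplus N_K$ lies in $E(M)\cap K$. Taking $K=\{x\}$ with $x\in D$, we get $D\subset E(M)$.

Let $x\in D$ and $x_t=x+td$. We may assume $d\neq0$. Put $K=[x,x_1]$, $R=M\oplus N_K$ and $v=\alpha d/\|d\|^2$. If $n\in N_K^\varepsilon z$, then $\langle n,z'-z\rangle\le\varepsilon$ for all $z'\in K$. Hence every $w\in Rx_s$ satisfies
$$\langle w,d\rangle\le\sigma_M(x_s;d)\ \text{ if }s<1,\qquad\langle w,d\rangle\ge-\sigma_M(x_s;-d)\ \text{ if }s>0.\tag{26}$$
If $\sigma_M(x;d)<\alpha$, then $v\notin Rx$ by (26). Maximality provides $s\in[0,1]$ and $w\in Rx_s$ with $\langle w-v,x_s-x\rangle<0$. So $s>0$, $x_s\in D$ and $\langle w,d\rangle<\alpha$. For $0<t<s$, we have $x_t\in D$, and (10) and (26) give $\sigma_M(x_t;d)<\alpha$. This is (fd1).

Under the hypothesis of (fd2), (26) gives $\langle v-w,x_1-x_s\rangle\ge0$ whenever $w\in Rx_s$. By maximality, $x_1\in\operatorname{dom}R\subset D$. □

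**Corollary 3.3.** *Let $M$ be maximal monotone on $H$ and let $C=\overline{\mathrm{dom}}\,M$. The following are equivalent.*

*(a) $M$ is an equilibrium operator.*

*(b) $M\oplus\partial g$ is maximal monotone for every $g\in\Gamma_0(H)$ with $C\cap\operatorname{dom}g\neq\emptyset$.*

*(c) $M\oplus N_K$ is maximal monotone for every segment $K\subset C$.*

*Proof.* Theorems 3.1 and 3.4 show that (a) implies (b), and (b) clearly implies (c). Under (c), the proof of Theorem 3.4 gives $C=E(M)$ and (fd1) for all directions $d=y-x$ with $x,y\in C$. This yields (14), so Theorem 3.1 gives (a). □

The last corollary is an analogue, for extended sums, of Matolcsi's theorem [18].

**Corollary 3.4.** *Let $M$ be a single-valued linear maximal monotone operator, and put $\|z\|_M^2=\|z\|^2+\langle Mz,z\rangle$. Then $M$ has a form domain if and only if it is sectorial, in the sense that for some $\kappa>0$,*
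$$|\langle Mz,y\rangle|\le\kappa\|z\|_M\|y\|_M,\quad\forall y,z\in\operatorname{dom}M.\tag{27}$$

*Proof.* Assume (27). The form $\langle Mz,y\rangle$ extends to a bounded bilinear form $a$ on the completion $V$ of $(\operatorname{dom}M,\|\cdot\|_M)$. The natural map $V\to H$ is injective: if $y$ is mapped to $0$, then $a(z,y)=0$ for all $z\in\operatorname{dom}M$, so $a(y,y)=0$ and $\|y\|_M=0$. On $V\times V$, put
$$\phi(x,y)=a(x,y-x)+\tfrac12a(y-x,y-x).$$
Conditions (ep1)-(ep3) are clear, and $\phi(x,\cdot)$ is convex and continuous on $V$. A sequence in a sublevel set that converges in $H$ is bounded in $V$, so the sublevel sets are closed in $H$. Thus $\phi$ is closed. Since $M\subset M_\phi$, the two operators coincide, and Lemma 2.1 applies.

Conversely, let $D$ be a form domain. Theorem 3.4 with $g=0$ shows that $0\in D$. Let $B_0=\{z\in\operatorname{dom}M:\|z\|_M\le1\}$, and let $B$ be its closure in $H$. If $e_M(0,v)\le1$, then $\langle v,z\rangle\le2$ on $B_0$. Hence $\sigma_M(0;d)\le2$ for $d\in B$. By (fd1), $td\in E(M)$ for some $t>0$. Taking $v$ with $e_M(td,v)\le1$, we get
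$$t\langle Mz,d\rangle\le2+\langle td-z,v\rangle,\quad z\in B_0.$$
Thus the lower semicontinuous seminorm $h(d)=\sup_{z\in B_0}\langle Mz,d\rangle$ is finite on $B$. By Baire's theorem, it is bounded on a relative neighborhood of some $d_0\in B$. This neighborhood contains $(1-s)d_0+sB$ for some $s\in(0,1)$. So $h$ is bounded on $B$, which gives (27). □

## 4. Conclusion

We have determined the exact scope of conditions (ep1)-(ep4) in real Hilbert spaces. The operators they produce are the maximal monotone operators with a closed form domain. Equivalently, their extended sum with $\partial g$ is maximal whenever $g\in\Gamma_0(H)$ is finite somewhere on the closure of the domain. For two operators with intersecting form domains, closed or not, the sum rule and the product formulas hold without further qualification. Form domains are necessary for the sum rule in the sense of Theorem 3.4; for the product formulas, only their sufficiency has been proved.
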